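# Calmness and the length of the central path: a hierarchy of iterated logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the calmness modulus of a convex program controls the Euclidean length of its central path, when the self-concordant barrier may be adapted to the problem and only its parameter $\nu$ is prescribed. Consider linear objectives over convex bodies of diameter one in $\mathbb R^n$, with a unique solution and normalized calmness modulus at most $\kappa$. For each $j\ge1$ and large $n$, if $\nu$ lies between suitable constant multiples (depending on $j$) of $n^j$ and $n^{j+1}$, the worst-case length of the shortest central path grows as the $j$-times iterated logarithm of $\kappa$ when $\kappa\to\infty$. The lower bounds hold already for linear programs. The hierarchy ends at an exponential parameter. Every problem, calm or not, admits a barrier with $\nu=O(n2^n)$ whose central path has length $O(n^6)$. On the other hand, for $n\ge8$ there is a problem with a unique solution on which every barrier with $\nu\le2^{n-5}$ has a central path of infinite length.

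## 1 Introduction

We deal with the problem
$$(P)\qquad \min\ c'x\quad\text{s.t. } x\in C,$$
where $C\subset\mathbb R^n$, $n\ge2$, is a convex body (a compact convex set with nonempty interior), $c\neq0_n$, and the prime denotes transposition. Its level sets are the values of the mapping
$$\mathcal F(b):=\{x\in C\mid c'x\le b\},\tag{1}$$
which describes a partially perturbed system with one linear inequality and a fixed abstract constraint. Let $v$ be the optimal value. When $(P)$ has a unique solution $\bar x$, we measure its conditioning by the scale-free calmness modulus
$$\kappa(P):=\operatorname{clm}\mathcal F(v,\bar x)\,\frac{\max_{x\in C}c'x-v}{\operatorname{diam}C}.\tag{2}$$

A self-concordant barrier $\Phi$ for $C$ determines the central path
$$x(\mu):=\arg\min\{c'x+\mu\Phi(x)\},\qquad \mu>0 .$$
The parameter $\nu$ of the barrier governs the cost of following this path [13].

Our starting point is the paper of Cánovas, Hall, López and Parra [8], who proposed the calmness modulus of a partially perturbed system as a measure of the convergence of the central path. For linear programs and the logarithmic barrier, [8, Theorem 6] bounds the distance from the primal-dual path to the optimal set by a multiple of such a modulus times $\mu$, for small $\mu$. This raises a global question: how far must the path travel, and how much of the dependence on the modulus can be removed by a better barrier?

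Let $\lambda(P,\nu)$ be the infimum of $\operatorname{length}(x(\cdot))/\operatorname{diam}C$ over all barriers for $C$ with parameter at most $\nu$. The barrier is thus allowed to depend on $c$. For $\kappa\ge1$ put
$$L_n(\nu,\kappa):=\sup\{\lambda(P,\nu)\mid (P)\text{ has a unique solution and }\kappa(P)\le\kappa\}.$$
Standard estimates give $L_n(n,\kappa)=O(\sqrt n\log(n\kappa))$. Our main result is that each additional factor of order $n$ in the parameter buys exactly one more logarithm. With an absolute constant $K$, and for fixed $n$, the picture is as follows.

| Barrier parameter | Order of $L_n(\nu,\kappa)$ as $\kappa\to\infty$ |
|---|---|
| $Kn\le\nu\le n^2/64$ | $\log\kappa$ |
| $Kn^2\le\nu\le n^3/432$ | $\log\log\kappa$ |
| $Kn^j\le\nu\le\frac1{16}\left(\frac n{j+1}\right)^{j+1}$ | $\log\cdots\log\kappa$ ($j$ times) |
| $\nu\ge Kn2^n$ | bounded |

The implied constants are polynomial in $n$ and $1/n$. Moreover, the parameter needed to guarantee finite length with no calmness assumption is $2^{n+O(\log n)}$.

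Several kinds of bad behavior of central paths are known. Gilbert, Gonzaga and Karas [10] gave paths of infinite variation for smooth convex data, and Bolte and Pauwels [5] gave a divergent path for a Legendre function. Deza, Nematollahi and Terlaky [9] used redundant constraints to lead the logarithmic path near all the vertices of a Klee–Minty cube. Each of these examples concerns one particular barrier. Allamigeon, Gaubert and Vandame [3], extending [1], obtained lower bounds for all self-concordant barriers, but on the number of iterations rather than on the length. Riemannian length is studied in [14]. Short curves through nested convex sets are known from online optimization [4, 7], where the curve is allowed to run close to the boundaries of the sets. A central path cannot do so, and this restriction is the source of the hierarchy.

The paper is organized as follows. Section 2 collects notation and preliminaries. Section 3 contains the two main tools: a theorem which turns a sequence of well-centered points into a central path, and a method for selecting short sequences of such points. Section 4 proves the upper and lower bounds on the length. Section 5 gives some conclusions.

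## 2 Notation and preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, and $K$ denotes a positive absolute constant which may change from line to line. We write $\operatorname{Log}t:=\max\{1,\log t\}$, and $\operatorname{Log}_j$ and $\exp_j$ for the $j$-fold iterates of $\operatorname{Log}$ and $\exp$. The thresholds for $\nu$ are expressed through
$$R_j:=\max\Big\{\prod_{i=1}^j(k_i+1)\ \Big|\ k_i\in\{0,1,2,\dots\},\ \sum_{i=1}^jk_i\le n-1\Big\},$$
with $R_0:=1$ and $R_\infty:=2^{n-1}$. Taking $k_i=\lfloor (n-1)/j\rfloor$ gives the first inequality in
$$(n/j)^j\le R_j\le\min\{n^j,2^{n-1}\}.\tag{3}$$

After a translation and a rescaling of $c$, we always assume that the *height* $z(x):=c'x$ has range $[0,1]$ on the body under consideration.

### 2.1 Tools from convex geometry

For a nonempty compact convex set $D$, let $\mathcal A(D)$ be the set of affine functions which are nonnegative on $D$. Given $\emptyset\ne X\subset D$ and $\rho>1$, we say that a point $a$ *$\rho$-dominates $X$ in $D$* if
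$$\ell(x)\le\rho\,\ell(a)\quad\text{for all }x\in X,\ \ell\in\mathcal A(D).$$
By separation, this is equivalent to the following property:
$$\text{for each }x\in X\text{ there is }\tilde x\in D\text{ with }a=\rho^{-1}x+(1-\rho^{-1})\tilde x.\tag{4}$$
When $X=D$ we call $a$ a *$\rho$-center* of $D$. The Minkowski–Radon theorem (see [6]) states that the centroid of a $k$-dimensional convex body is a $(k+1)$-center.

### 2.2 Self-concordant barriers

A *$\nu$-barrier* for $C$, with $\nu\ge1$, is a convex $C^3$ function $\Phi$ on $\operatorname{int}C$ which tends to $+\infty$ at the boundary and satisfies
$$|D^3\Phi(x)[h,h,h]|\le2\|h\|_x^3,\qquad|D\Phi(x)[h]|\le\sqrt\nu\,\|h\|_x,$$
where $\|h\|_x^2:=D^2\Phi(x)[h,h]$. We use the following facts. For the first two see [12, Chapter 4], for the third [11], and for the fourth [13, Section 5.1].

**(B1)** The Hessian is positive definite, and $x+h\in C$ whenever $\|h\|_x\le1$.

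**(B2)** For $y\in C$ we have $D\Phi(x)[y-x]\le\nu$. If moreover $D\Phi(x)[y-x]\ge0$, then $\|y-x\|_x\le\nu+2\sqrt\nu\le3\nu$.

**(B3)** Every convex body in $\mathbb R^n$ has an $n$-barrier.

**(B4)** If $\pi$ is a surjective linear map, then $\Phi_\pi(y):=\min\{\Phi(x)\mid\pi x=y\}$ is a $\nu$-barrier for $\pi(C)$.

If the objective factors through $\pi$, then $\pi$ clearly maps the central path of $\Phi$ to that of $\Phi_\pi$.

The next lemma is standard. Versions of part (ii) are basic in [2, 3].

**Lemma 1** *The central path of a $\nu$-barrier has the following properties.*

*(i) The height $z(x(\mu))$ is strictly increasing in $\mu$ and is at most $\nu\mu$. Its limit as $\mu\to\infty$ is at least $1/(4\nu)$.*

*(ii) The point $x(\mu)$ $4\nu$-dominates $\mathcal F(z(x(\mu)))$ in $C$.*

*(iii) We have $\|\dot x(\mu)\|_{x(\mu)}\le\min\{\mu^{-2},\sqrt\nu/\mu\}$. Hence, for $T\ge1$,*
$$\int_{1/T}^\infty\|\dot x(\mu)\|_{x(\mu)}\,d\mu\le2\sqrt\nu\operatorname{Log}T.$$

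**Proof.** Write $x=x(\mu)$. From $\nabla\Phi(x)=-c/\mu$ we get $\dot x=\mu^{-2}\nabla^2\Phi(x)^{-1}c$, so $c'\dot x>0$. The dual local norm of $c$ is at most $1$ by (B1), and at most $\mu\sqrt\nu$ by the definition of a barrier. This proves (iii). Applying (B2) to an optimal point gives $z(x)\le\nu\mu$.

If $y\in C$ and $z(y)\le z(x)$, then (B2) and (B1) give $x-(y-x)/(3\nu)\in C$. Thus $\ell(y)\le(1+3\nu)\ell(x)$ for $\ell\in\mathcal A(C)$, which proves (ii). As $\mu\to\infty$ the path tends to the minimizer of $\Phi$, where the same inequality holds for every $y\in C$. Taking $\ell=z$ completes (i). ∎

### 2.3 Calmness

The modulus $\operatorname{clm}\mathcal F(v,\bar x)$ is the infimum of the constants $\gamma$ such that $d(x,\mathcal F(v))\le\gamma|b-v|$ for all $b$ near $v$ and all $x\in\mathcal F(b)$ near $\bar x$. If $\mathcal F(v)=\{\bar x\}$, then
$$\operatorname{clm}\mathcal F(v,\bar x)=\sup_{x\in C\setminus\{\bar x\}}\frac{\|x-\bar x\|}{c'x-v},\tag{5}$$
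because the quotient is constant along rays from $\bar x$. The following is a counterpart of [8, Theorem 6] for arbitrary barriers.

**Proposition 1** *Assume that $\operatorname{diam}C=1$, that $(P)$ has a unique solution, and that $\kappa(P)\le\kappa$. Then the central path of any $\nu$-barrier satisfies $\|\dot x(\mu)\|\le\kappa\nu^{3/2}$ for all $\mu>0$.*

**Proof.** If $\|h\|_x\le1$, then (B1) and (5) give
$$2\|h\|\le\|x+h-\bar x\|+\|x-h-\bar x\|\le2\kappa z(x).$$
Hence $\|\dot x\|\le\kappa z(x)\|\dot x\|_x$, and Lemma 1 applies. ∎

## 3 Central paths with a prescribed course

Lemma 1(ii) says that central points dominate their level sets. The first two subsections prove a converse, and the third one constructs short sequences of dominating points.

In Subsections 3.1 and 3.2, $D$ is a convex body on which $z$ has range $[0,1]$, and $D_i:=\{y\in D\mid z(y)\le2^{-i}\}$. We are given $\rho>1$ and points $a_i$ such that
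$$a_i\in D_i\quad\text{and}\quad a_i\ \ \rho\text{-dominates }D_i\text{ in }D,\qquad i=0,1,2,\dots\tag{6}$$
We put $\Lambda:=\sum_i\|a_{i+1}-a_i\|$.

### 3.1 Smoothing a dominating sequence

**Lemma 2** *Under (6) there is a $C^3$ curve $\Gamma:(0,1)\to D$, of length at most $\Lambda+K\operatorname{diam}D$, such that:*

*(i) $z(\Gamma(s))=s$ for $s\le1/4$;*

*(ii) $\Gamma(s)$ $1024\rho$-dominates $\{y\in D\mid z(y)\le s\}$ in $D$;*

*(iii) $|s^k(\ell\circ\Gamma)^{(k)}(s)|\le K\ell(\Gamma(s))$ for $\ell\in\mathcal A(D)$ and $k=1,2,3$.*

**Proof.** Call a function $f\ge0$ *tame* if $|s^kf^{(k)}(s)|\le Kf(s)$ for $k=1,2,3$. Products of a bounded number of tame functions are tame, and so are reciprocals of positive tame functions.

Put $u_i:=(2^is/32)^2$, $\sigma_0:=1$, and $\sigma_i:=1/(1+u_i)$ for $i\ge1$. The weights $p_i:=\sigma_i-\sigma_{i+1}$ sum to one, and
$$p_0=\frac{4u_0}{1+4u_0},\qquad p_i=\frac{3u_i}{(1+u_i)(1+4u_i)}\quad(i\ge1).$$
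They are tame uniformly in $i$. Define
$$g(s):=\sum_{i\ge0}p_i(s)a_i=a_0+\sum_{i\ge1}\sigma_i(s)(a_i-a_{i-1})\in D.$$
The series and its first three derivatives converge locally uniformly, and $\ell\circ g$ is tame for every $\ell\in\mathcal A(D)$. Each $\sigma_i$ is monotone with values in $[0,1]$, so $g$ has length at most $\Lambda$. Since $p_i\le\min\{4u_i,1\}$, the height $\chi:=z\circ g$ satisfies
$$\chi(s)\le\sum_ip_i2^{-i}\le\frac s{32}\sum_i\min\{4u_i^{1/2},u_i^{-1/2}\}\le\frac s4 .$$

We now correct the height. Fix a smooth function $\zeta$ on $[0,1]$ with $\zeta(s)=s$ for $s\le1/4$ and $s/2\le\zeta(s)\le1/2$ everywhere. Take $y^-,y^+\in D$ of heights $0$ and $1$, and set
$$\theta:=\frac{\zeta-\chi}{1-\chi},\qquad\Gamma:=(1-\theta)g+\theta y^+.$$
Then $z\circ\Gamma=\zeta$, which gives (i). Moreover $s/4\le\theta\le1/2$ and $|s^k\theta^{(k)}|\le Ks$ for $k=1,2,3$. Hence $\theta$ and $1-\theta$ are tame, which gives (iii). The bound $|\dot\theta|\le K$ gives the length estimate.

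For (ii), choose $i\ge1$ with $1\le u_i<4$. Then $p_i\ge1/8$ and $2^{-i}\ge s/64$. If $y\in D$ and $z(y)\le s$, the point $(y+63y^-)/64$ lies in $D_i$. Therefore, for $\ell\in\mathcal A(D)$,
$$\ell(y)\le64\rho\,\ell(a_i)\le512\rho\,\ell(g(s))\le1024\rho\,\ell(\Gamma(s)).\qquad∎$$

### 3.2 Construction of the barrier

The idea is to add to a given barrier a dilated copy of itself, reflected about the moving point $\Gamma(z)$. Along $\Gamma$ the two gradients cancel in all directions orthogonal to $c$. A multiple of $-\log z$ absorbs the nonlinearity of the reflection, in the spirit of the superposition rules of [13, Chapter 5].

**Theorem 1** *Assume (6). Let $Q$ be a convex body with a $\nu_0$-barrier, and let $\pi$ be a linear map with $\pi(Q)=D$. Then $Q$ has a $K\rho\nu_0$-barrier whose central path for the objective $z\circ\pi$ is mapped by $\pi$ to a curve of length at most $\Lambda+K\operatorname{diam}D$.*

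**Proof.** Let $\Phi$ be the given barrier. By (B4), $G:=\Phi_\pi$ is a $\nu_0$-barrier for $D$. Take $\Gamma$ from Lemma 2 and put $\alpha:=2048\rho$. For $y\in\operatorname{int}D$ and $s=z(y)$, define
$$Y(y):=\Gamma(s)+\alpha^{-1}(\Gamma(s)-y).$$
By Lemma 2(ii), every nonzero $\ell\in\mathcal A(D)$ satisfies
$$\ell(Y(y))\ge\tfrac12\ell(\Gamma(s))\ge\alpha^{-1}\ell(y)>0.\tag{7}$$
So $Y=Y(y)$ and $\Gamma(s)$ lie in $\operatorname{int}D$.

Fix a direction $h$, put $\eta:=c'h/s$, and let $Y_k$ be the $k$th derivative of $Y$ at $y$ in the direction $h$. For $k=2,3$ we have
$$Y_k=(1+\alpha^{-1})\,\eta^ks^k\Gamma^{(k)}(s).$$
By (7) and Lemma 2(iii), both points $Y\pm s^k\Gamma^{(k)}(s)/K$ belong to $D$. Hence (B2) yields an absolute constant $K_1\ge1$ such that
$$|DG(Y)[Y_k]|\le K_1\nu_0|\eta|^k,\qquad\|Y_k\|_Y\le K_1\nu_0|\eta|^k\qquad(k=2,3),\tag{8}$$
where $\|\cdot\|_Y$ is the local norm of $G$. Define
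$$E(y):=\alpha\big(G(Y(y))-2K_1\nu_0\log z(y)\big),\qquad q:=\big(\alpha\|Y_1\|_Y^2+\alpha K_1\nu_0\eta^2\big)^{1/2}.$$
Note that $\|Y_1\|_Y\le q$ and $|\eta|\le q$. The chain rule and (8) give
$$
\begin{aligned}
|DE[h]|&=\alpha\,\big|DG[Y_1]-2K_1\nu_0\eta\big|\le K\sqrt{\alpha\nu_0}\;q,\\
D^2E[h,h]&=\alpha\big(\|Y_1\|_Y^2+DG[Y_2]+2K_1\nu_0\eta^2\big)\ge q^2,\\
|D^3E[h,h,h]|&=\alpha\,\big|D^3G[Y_1,Y_1,Y_1]+3D^2G[Y_1,Y_2]+DG[Y_3]-4K_1\nu_0\eta^3\big|\le10q^3 .
\end{aligned}
$$
Thus $25E$ is convex and satisfies the third-derivative inequality of a barrier. It is also bounded below. It follows that
$$\Psi_0:=25(\Phi+E\circ\pi)$$
is a $\nu_1$-barrier for $Q$, with $\nu_1=K_2\alpha\nu_0$ for an absolute constant $K_2$.

Put $\Psi:=\Psi_0+4\nu_1\,z\circ\pi$. Since $q^2\ge\alpha\nu_0(c'h)^2$, the added linear term has dual local norm at most $4K_2\sqrt{\alpha\nu_0}$. So $\Psi$ is a $K\rho\nu_0$-barrier. Its central point at $\mu$ is the central point of $\Psi_0$ at $(\mu^{-1}+4\nu_1)^{-1}$. By Lemma 1(i), this point has height $s(\mu)\le1/4$.

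The image $y(\mu)$ of this point under $\pi$ minimizes the strictly convex function $G+E$ on the section $\{y\in\operatorname{int}D\mid z(y)=s\}$, where $s=s(\mu)$. The point $\Gamma(s)$ belongs to that section and is fixed by $Y$. If $c'h=0$, then $Y_1=-h/\alpha$, and so
$$D(G+E)(\Gamma(s))[h]=DG(\Gamma(s))[h]-DG(\Gamma(s))[h]=0 .$$
Hence $y(\mu)=\Gamma(s(\mu))$. Since $s(\mu)$ is monotone, the length of $y(\cdot)$ is at most that of $\Gamma$. ∎

### 3.3 Short sequences of centers

The next lemma discards thin directions and uses the centroid in the remaining ones, a device taken from nested convex body chasing [4]. Here we also keep track of how well centered the resulting slice is, so that the procedure can be iterated. Put $M:=9n^5$.

**Lemma 3** *Let $X_0\supset X_1\supset\cdots$ be a finite or infinite sequence of nonempty compact convex sets of diameter at most $1$, in a Euclidean space of dimension less than $n$. Let $t\ge n$. Then the indices can be split into at most $M\log t$ intervals with the following property. To each interval corresponds an affine subspace $A$, of some codimension $k\ge0$, such that for every $i$ in the interval the set $X_i\cap A$ is nonempty, has diameter at most $1/t$, and satisfies*
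$$\max_{X_i}\ell\le(1+1/n)^k(k+1)\max_{X_i\cap A}\ell\qquad\text{for all }\ell\in\mathcal A(X_i).\tag{9}$$

**Proof.** We build decreasing subspaces $V_i$, starting from the whole space. At index $i$, as long as $X_i$ has width at most $1/(nt)$ in some unit direction of the current subspace, we pass to the orthogonal complement of that direction within the current subspace. Let $V_i$ be the result, $\Pi_i$ the orthogonal projection onto $V_i$, and $Z_i:=\Pi_iX_i$.

The discarded directions are orthonormal. Since the sets are nested, $X_i$ has width at most $1/(nt)$ in each direction discarded so far. So every fiber of $\Pi_i$ meets $X_i$ in a set of diameter at most $1/t$.

Suppose $k:=\dim V_i\ge1$. All widths of $Z_i$ exceed $1/(nt)$, so a greedy choice of vertices gives a simplex in $Z_i$ with successive heights at least $1/(2nt)$. Therefore
$$t^{-4n}\le(2nt)^{-k}/k!\le\operatorname{vol}_kZ_i\le1 .$$

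Put $\delta:=1/(2n^3)$. Start a new interval whenever $V_i$ changes, or $\operatorname{vol}_kZ_i$ falls below $1-\delta$ times its value at the first index of the current interval. At most $n$ subspaces occur, so the number of intervals is at most $n(1+4n\delta^{-1}\log t)\le M\log t$.

Fix an interval, with first index $i_0$. If $k=0$, let $A$ be the whole space. Otherwise let $a$ be the centroid of $Z:=Z_{i_0}$, and let $A$ be the fiber over $a$. We claim that $a$ is a $(1+1/n)(k+1)$-center of $Z_i$ for every $i$ in the interval.

Take $f\in\mathcal A(Z_i)$, put $\bar f:=\max_Zf$, and suppose first that $f(a)\ge0$. The Minkowski–Radon theorem applied to $\bar f-f$ gives $f\ge-k\bar f$ on $Z$. The body $Z\cap\{f\ge0\}$ contains $Z_i$, so it carries at least the fraction $1-\delta$ of the volume of $Z$. By the same theorem, the mean of $f$ on this body is at least $\bar f/(k+1)$. Since $f(a)$ is the mean of $f$ on $Z$,
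$$f(a)\ge\frac{(1-\delta)\bar f}{k+1}-\delta k\bar f\ge\frac{(1-\delta n^2)\bar f}{k+1}\ge\frac{\bar f}{(1+1/n)(k+1)} .$$
The case $f(a)<0$ cannot occur, because the same inequality would then apply to $f-f(a)$, which is positive on $Z_i$ and zero at $a$. This proves the claim.

Write $\rho=(1+1/n)(k+1)$. By the claim and (4), for each $x\in X_i$ there is $\tilde x\in X_i$ with $\rho^{-1}x+(1-\rho^{-1})\tilde x\in A$. This gives $X_i\cap A\ne\emptyset$ and (9). ∎

**Proposition 2** *Let $X_0\supset X_1\supset\cdots$ be nonempty compact convex subsets of $\mathbb R^{n-1}$ of diameter at most $1$, and let $\mathbb B$ be the closed unit ball. Let $t_1\ge M^6$ and $t_{l+1}:=\exp\sqrt{t_l}$. Fix $d\in\{1,2,\dots,\infty\}$ and put $\varepsilon:=1/t_d$, with $\varepsilon:=0$ if $d=\infty$. Then there are $12R_d$-centers $y_i$ of the sets $X_i+2\varepsilon\mathbb B$ such that*
$$\sum_i\|y_{i+1}-y_i\|\le M\log t_1+2 .$$

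**Proof.** At stage 1, apply Lemma 3 with $t=t_1$. At stage $l+1$, apply it with $t=t_{l+1}$ to the slices of each stage-$l$ interval, inside the corresponding affine subspace. For each $i$ this gives slices
$$X_i=X_i^0\supset X_i^1\supset X_i^2\supset\cdots,\qquad\operatorname{diam}X_i^l\le1/t_l,$$
where $t_0:=1$. The successive codimensions sum to at most $n-1$, so (9) yields
$$\max_{X_i}\ell\le3R_l\max_{X_i^l}\ell\qquad\text{for }\ell\in\mathcal A(X_i).\tag{10}$$

If $d=\infty$, let $y_i$ be the only point of $\bigcap_lX_i^l$. By (10) it is a $3R_\infty$-center of $X_i$.

If $d<\infty$, choose for each stage-$d$ interval one point of its first slice, and let $y_i$ be this point throughout the interval. Take $\ell\in\mathcal A(X_i+2\varepsilon\mathbb B)$, so that $\ell\ge2\varepsilon\|\nabla\ell\|$ on $X_i$. Let $y^*$ maximize $\ell$ on $X_i^d$. Then $\|y_i-y^*\|\le\varepsilon$, so $\ell(y_i)\ge\ell(y^*)/2$, and
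$$\max_{X_i+2\varepsilon\mathbb B}\ell\le2\max_{X_i}\ell\le6R_d\,\ell(y^*)\le12R_d\,\ell(y_i).$$

It remains to bound the movement. There are at most $N_l:=\prod_{k=1}^lM\log t_k$ intervals at stage $l$. Suppose that $i$ and $i+1$ are first separated at a stage $l\le d$. Then $y_i$ and $y_{i+1}$ both lie in the first slice of their common stage-$(l-1)$ interval, so $\|y_{i+1}-y_i\|\le1/t_{l-1}$. If they are not separated at any such stage, then $y_{i+1}=y_i$. The total movement is therefore at most $\sum_{l\ge1}N_l/t_{l-1}$.

The first term of this series is $M\log t_1$. The second is $M^2t_1^{-1/2}\log t_1\le1$. For $l\ge2$, the ratio of term $l+1$ to term $l$ is $Mt_{l-1}\exp(-\sqrt{t_{l-1}}/2)\le1/2$. The last two inequalities follow from $t_{l-1}\ge t_1\ge M^6$ and $M\ge288$. ∎

## 4 On the length of the central path

### 4.1 Upper bounds

**Theorem 2** *(i) For every problem $(P)$, the body $C$ has a $Kn2^n$-barrier whose central path has length at most $Kn^6\operatorname{diam}C$.*

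*(ii) Assume that $(P)$ has a unique solution and that $\kappa(P)\le\kappa$, where $\kappa\ge1$. Then for every $j\ge1$ the body $C$ has a $KnR_{j-1}$-barrier whose central path has length at most*
$$Kn^5(n+\operatorname{Log}_j\kappa)\operatorname{diam}C .$$

**Proof.** We may assume $\operatorname{diam}C=1$, so that $\|c\|\ge1$. Let $H:=\{c\}^\perp$, let $\mathbb B$ be its closed unit ball, and let $X_i$ be the orthogonal projection of $\mathcal F(2^{-i})$ onto $H$. Apply Proposition 2, with $d$ and $t_1$ to be chosen below, and put $D:=C+2\varepsilon\mathbb B$.

The level set $D_i$ projects onto $X_i+2\varepsilon\mathbb B$. Let $a_i$ be the midpoint of the segment $I_i$ of points of $D_i$ which project to $y_i$. By (4), for $\ell\in\mathcal A(D)$,
$$\max_{D_i}\ell\le12R_d\max_{I_i}\ell\le24R_d\,\ell(a_i).$$
So (6) holds with $\rho=24R_d$. Since $\|a_{i+1}-a_i\|\le\|y_{i+1}-y_i\|+2^{-i}$, we have
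$$\Lambda\le M\log t_1+4,\qquad\operatorname{diam}D\le2.\tag{11}$$

(i) Take $d=\infty$ and $t_1=M^6$, so that $D=C$. Apply Theorem 1 with $Q=C$, the identity map, and the barrier of (B3).

(ii) We will obtain a $\nu$-barrier with $\nu=KnR_{j-1}$. This number does not depend on $t_1$, and $\log\nu\le Kn$ by (3). Put $T:=\kappa\nu^{3/2}$. By Proposition 1, the arc $\mu\le1/T$ has length at most $1$, so only the arc $\mu\ge1/T$ has to be estimated. Note that
$$\operatorname{Log}_jT\le\operatorname{Log}_j\kappa+Kn.\tag{12}$$

For $j=1$, take any $n$-barrier. By (B1) we have $\|h\|\le\|h\|_x$, and Lemma 1(iii) gives the result.

For $j\ge2$, take
$$d:=j-1,\qquad\beta:=\max\{M^6,\nu\},\qquad t_1:=\beta(\operatorname{Log}_{j-1}T)^2 .$$
Since $\exp(\sqrt\beta\,u)\ge\beta\exp(2u)$ for $u\ge1$, induction gives $t_l\ge\beta(\operatorname{Log}_{j-l}T)^2$ for $1\le l\le j-1$. In particular,
$$\varepsilon\sqrt\nu\operatorname{Log}T\le1.\tag{13}$$

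Let $Q:=C\times2\varepsilon\mathbb B$ and $\pi(x,w):=x+w$. By (B3), $Q$ has a $2n$-barrier. Theorem 1 provides a $\nu$-barrier for $Q$, with central path $(x(\mu),w(\mu))$. By (11) and (12), the curve $x(\cdot)+w(\cdot)$ has length at most
$$M\log t_1+K\le Kn^5(n+\operatorname{Log}_j\kappa).$$

By (B1), $\|\dot w\|$ is at most $2\varepsilon$ times the local norm of $(\dot x,\dot w)$. Lemma 1(iii) and (13) then show that $w(\cdot)$ has length at most $4$ on $\mu\ge1/T$. So $x(\cdot)$ obeys the required bound on that arc.

Finally, the objective on $Q$ is $c'(x+w)=c'x$. By (B4), applied to the map $(x,w)\mapsto x$, the curve $x(\cdot)$ is the central path of a $\nu$-barrier for $C$. ∎

**Remark 1** Uniqueness and calmness were used only on the arc $\mu\le1/T$. For an arbitrary normalized problem and any given $T\ge1$, the proof yields a $KnR_{j-1}$-barrier whose arc $\mu\ge1/T$ has length at most $Kn^5(n+\operatorname{Log}_jT)\operatorname{diam}C$.

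### 4.2 Lower bounds

We split the variables into blocks, each of which carries a simplex. The level sets pull the path toward the vertices of these simplices in turn, and each block cycles much faster than the preceding one. A short path must at some moment fail to follow in all the blocks at once, and the resulting losses of centrality multiply.

Fix $2\le m\le n-1$. Choose integers $b_1,\dots,b_m\ge2$ with $\sum_i(b_i-1)=n-1$ and $\prod_ib_i=R_m$. This is possible because replacing a pair of factors $(1,b)$, $b\ge3$, by $(2,b-1)$ increases the product. Put $B_0:=1$, $B_i:=b_1\cdots b_i$ and $B:=B_m$. Then
$$\sum_{i=1}^mB_{i-1}\le B,\qquad\sum_{i=1}^mB_i\le2B .$$

Let $H_i\subset\mathbb R^{b_i}$ be the subspace of vectors whose coordinates sum to zero. Identify $\mathbb R^n$ isometrically with $H_1\times\dots\times H_m\times\mathbb R$. We write $x_{i,p}$ for the $p$th coordinate of block $i$. The objective is the last coordinate $z$. Let $v_{i,p}\in H_i$ be the $p$th unit vector minus $b_i^{-1}(1,\dots,1)'$.

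Let $\omega_1,\omega_2,\dots$ be positive integers and put $s_l:=B^{1-l}$. Consider an ordered forest with generations $1,\dots,m$, having one root or infinitely many. The nodes of each generation are numbered $1,2,\dots$ from left to right. For $i<m$, node number $l$ of generation $i$ has $\omega_lB_i/s_l$ consecutive *rounds* of children. Each round consists of $b_i$ children, labelled $1,\dots,b_i$.

For leaf number $\tau$, let $l_i=l_i(\tau)$ be the number of its ancestor in generation $i$, so that $l_m=\tau$. For $i<m$, let $p_i$ be the label of its ancestor in generation $i+1$. For each $p\in\{1,\dots,b_m\}$ set $p_m:=p$ and
$$P_{\tau,p}:=\big(s_{l_1}v_{1,p_1},\dots,s_{l_m}v_{m,p_m},\,B^{-2\tau}\big),$$
$$\ell_{\tau,p}(x):=2+\sum_{i=1}^m\frac{B_i\,x_{i,p_i}}{s_{l_i}}+B^{2\tau}z.\tag{14}$$

Let $U$ be a full-dimensional polytope in the unit ball of $H_1\times\dots\times H_m$. Define $C$ as the convex hull of $0_n$, the set $U\times\{1\}$, and all the points $P_{\tau,p}$. If the forest is infinite, then $P_{\tau,p}\to0_n$ as $\tau\to\infty$, so the generating set is compact in both cases. Hence $C$ is a convex body with $\operatorname{diam}C\le2\sqrt n$, and $0_n$ is the unique minimizer of $z$.

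**Lemma 4** *We have $\ell_{\tau,p}\in\mathcal A(C)$ and $\ell_{\tau,p}(P_{\tau,p})=B+2$.*

**Proof.** At a point $P_{\tilde\tau,\tilde p}$, the $i$th term of the sum in (14) equals $B^{l_i(\tau)-l_i(\tilde\tau)}$ times a factor. This factor is $B_i-B_{i-1}$ if the $i$th labels agree, and $-B_{i-1}$ otherwise. Telescoping gives the value $B+2$. We check nonnegativity on the generators of $C$, the origin being trivial.

On $U\times\{1\}$ we use $l_i(\tau)\le\tau$. The sum is at least $-2B^\tau\ge-B^{2\tau}$.

If $\tilde\tau<\tau$, then $l_i(\tau)-l_i(\tilde\tau)\le\tau-\tilde\tau$. The sum is at least $-B^{1+\tau-\tilde\tau}$, while the last term of (14) equals $B^{2(\tau-\tilde\tau)}$.

If $\tilde\tau\ge\tau$, let $k$ be the last generation in which the two leaves have the same ancestor, with $k=0$ if there is none. When $k\ge1$, the terms with $i<k$ add up to $B_{k-1}-1$, and the term $i=k$ is at least $-B_{k-1}$. Each term with $i>k$ is at least $-B_{i-1}/B$, so these add up to at least $-1$. The whole sum is at least $-2$. ∎

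**Lemma 5** *Let $L$ be the length of the central path of a $\nu$-barrier for $C$, with $\nu\le B/16$. Then every tree of the forest has a node whose number $l$ satisfies $\omega_l<mL$.*

**Proof.** Since $B^{-2}<1/(4\nu)$, Lemma 1(i) gives a central point $x^\tau$ of height $B^{-2\tau}$ for every leaf $\tau$. These points occur along the path in the order of the leaves. Suppose that $\omega_l\ge mL$ at all nodes of some tree. We descend from its root to a leaf.

Assume that we are at node number $l$ of generation $i<m$. The leaves below each of its rounds span an arc of the path, and these arcs do not overlap. So one of them has length at most
$$\frac{Ls_l}{\omega_lB_i}\le\frac{s_l}{mB_i}.$$
At the first point of this arc some coordinate $x_{i,p}$ is nonpositive, because the coordinates of block $i$ sum to zero. Move to the child with label $p$ in that round. Every leaf $\tau$ below this child satisfies $B_ix^\tau_{i,p}/s_l\le1/m$.

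On reaching a leaf $\tau$, choose $p$ with $x^\tau_{m,p}\le0$. Then $\ell_{\tau,p}(x^\tau)\le4$. The points $P_{\tau,p}$ and $x^\tau$ have the same height, so Lemmas 1(ii) and 4 give $B+2\le16\nu\le B$, a contradiction. ∎

**Theorem 3** *(i) For $n\ge8$ there is a problem $(P)$ with a unique solution such that the central path of every $2^{n-5}$-barrier has infinite length.*

*(ii) Let $1\le j\le n-2$ and $\operatorname{Log}_j\kappa\ge6n^3$. There is a problem $(P)$ over a polytope, with a unique solution and $\kappa(P)\le\kappa$, such that the central path of every $\nu$-barrier with $\nu\le R_{j+1}/16$ has length at least*
$$\frac{\operatorname{Log}_j\kappa}{24n^5}\operatorname{diam}C .$$

**Proof.** (i) Take $m=n-1$, so that $B=2^{n-1}$. Use infinitely many roots and $\omega_l=l$. All nodes in the tree of root number $r$ have numbers at least $r$. Lemma 5 gives $mL>r$ for every $r$.

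(ii) Take $m=j+1$, one root, and $\omega_l=N$ for all $l$, where
$$N:=\Big\lfloor\frac{\operatorname{Log}_j\kappa}{6n^3}\Big\rfloor\ge\frac{\operatorname{Log}_j\kappa}{12n^3}.$$
Then $C$ is a polytope, and Lemma 5 gives $L>N/n$. Since $\operatorname{diam}C\le2\sqrt n$, the length bound follows.

It remains to estimate $\kappa(P)$. Let $n_i$ be the number of nodes in generation $i$, and put $f(t):=B^{3t}$. We have $n_2=Nb_1^2\le Nn^2$. For $2\le i<m$, using $n_i\ge\max\{2,N\}$,
$$n_{i+1}=\sum_{l=1}^{n_i}Nb_iB_iB^{l-1}\le NB^{2+n_i}\le f(n_i).$$
Every nonzero generator of $C$ has norm at most $\operatorname{diam}C$ and height at least $B^{-2n_m}$. By (2), (5) and convexity, $\kappa(P)\le f(n_m)$. Hence $\kappa(P)$ is at most the $j$-fold iterate of $f$ at $Nn^2$.

Put $\gamma:=3\log B\in[1,3n]$. For $t\ge1$ we have $2\gamma f(t)\le\exp(2\gamma t)$. Iterating this inequality,
$$\kappa(P)\le\exp_j(2\gamma Nn^2)\le\exp_j(6n^3N)\le\kappa.\qquad∎$$

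**Remark 2** These lower bounds cannot be avoided by introducing auxiliary variables. If a convex body projects onto $C$, then by (B4) the projected central path of any of its $\nu$-barriers is the central path of a $\nu$-barrier for $C$.

### 4.3 The hierarchy

Combining Theorems 2 and 3 with (3), we obtain the results announced in the introduction.

**Theorem 4** *There is an absolute constant $K\ge1$ with the following properties.*

*(i) Let $j\ge1$ and*
$$Kn^j\le\nu\le\frac1{16}\Big(\frac n{j+1}\Big)^{j+1}.$$
*Then, whenever $\operatorname{Log}_j\kappa\ge6n^3$,*
$$\frac{\operatorname{Log}_j\kappa}{24n^5}\le L_n(\nu,\kappa)\le Kn^5\operatorname{Log}_j\kappa .$$

*(ii) Let $n\ge8$, and let $\nu^*(n)$ be the infimum of those $\nu$ for which every problem $(P)$ in $\mathbb R^n$ admits a $\nu$-barrier with a central path of finite length. Then*
$$2^{n-5}\le\nu^*(n)\le Kn2^n .$$
*The same bounds hold for the infimum of those $\nu$ for which $L_n(\nu,\cdot)$ is bounded.*

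**Proof.** In (i), the range for $\nu$ can be nonempty only if $j\le n-2$. By (3) we have $nR_{j-1}\le n^j$ and $(n/(j+1))^{j+1}\le R_{j+1}$, so Theorems 2(ii) and 3(ii) apply.

In (ii), both upper bounds follow from Theorem 2(i). The lower bound for $\nu^*(n)$ is Theorem 3(i). The other lower bound is Theorem 3(ii) with $j=n-2$, since $R_{n-1}=2^{n-1}$. ∎

## 5 Conclusions

The calmness modulus of the partially perturbed system (1) controls the total length of the central path, in addition to the rate of convergence studied in [8]. For problems with a unique solution, the worst-case strength of this control is set by the barrier parameter. For each fixed $j\ge2$, the dependence drops from $j-1$ to $j$ iterated logarithms at a parameter of order $n^j$. In high dimension, no parameter polynomial in $n$ removes the dependence altogether, even for linear programs.

The barriers of Theorem 2 depend on the objective, and no claim is made that they can be evaluated efficiently. The lower bounds hold for all barriers in the stated ranges, however they are constructed.

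Two quantitative questions remain open. The transition at order $n^j$ is located only up to a factor depending on $j$, and the bounds for $\nu^*(n)$ differ by a factor of order $n$.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM J. Appl. Algebra Geom.* 2 (2018).

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura, L. A. Végh, Interior point methods are not worse than simplex, *Proc. FOCS* (2022).

[3] X. Allamigeon, S. Gaubert, N. Vandame, No self-concordant barrier interior point method is strongly polynomial, *Proc. STOC* (2022); arXiv:2201.02186.

[4] C. J. Argue, S. Bubeck, M. B. Cohen, A. Gupta, Y. T. Lee, A nearly-linear bound for chasing nested convex bodies, *Proc. SODA* (2019).

[5] J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Math. Program.* 195 (2022); arXiv:2001.07999.

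[6] T. Bonnesen, W. Fenchel, *Theorie der konvexen Körper*, Springer, 1934.

[7] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke, Chasing nested convex bodies nearly optimally, *Proc. SODA* (2020).

[8] M. J. Cánovas, J. Hall, M. A. López, J. Parra, Calmness of partially perturbed linear systems with an application to the central path, *Optimization* 68 (2019).

[9] A. Deza, E. Nematollahi, T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, *Math. Program.* 113 (2008).

[10] J. C. Gilbert, C. C. Gonzaga, E. Karas, Examples of ill-behaved central paths in convex optimization, *Math. Program.* 103 (2005).

[11] Y. T. Lee, M.-C. Yue, Universal barrier is $n$-self-concordant, *Math. Oper. Res.* 46 (2021).

[12] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[13] Yu. Nesterov, A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

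[14] Yu. Nesterov, A. Nemirovski, Primal central paths and Riemannian distances for convex sets, *Found. Comput. Math.* 8 (2008).
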